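\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Risk}{\mathfrak{M}_{n,l}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf\Large A Short Proof of the Minimax Rate for Eigenpairs of Weighted Laplace--Beltrami Operators}
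\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Trillos, Li and Venkatraman showed that an eigenpair of a weighted Laplace--Beltrami operator on a $d$-dimensional manifold cannot be estimated in $H^1$ faster than $n^{-2/(d+4)}$ from $n$ samples of a $C^2$ density. They also showed that graph Laplacians attain this rate, up to logarithms, for $C^{2,\alpha}$ densities. We give short proofs of both statements. For the lower bound, testing the eigenvalue equation against one bump function reduces the problem to a test between two hypotheses. For the upper bound, one smoothing step and a martingale inequality replace the multiscale Poincar\'e inequality of earlier proofs. No transport map and no previous result on spectral convergence is used. The argument loses no logarithm and needs only $C^2$ densities, so the two bounds match on the same class, with the manifold unknown.
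\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Consider an i.i.d.\ sample $\X_n=\{x_1,\dots,x_n\}$ from a density $\rho$ on a $d$-dimensional submanifold $\M$ of $\R^D$. A profile $\eta$ and a bandwidth $\e$ define the graph Laplacian
\[
\La g(x):=\frac{2}{\sigma_\eta n\e^{d+2}}\sum_{j=1}^n\eta\Bigl(\frac{|x-x_j|}{\e}\Bigr)\bigl(g(x)-g(x_j)\bigr),
\qquad \sigma_\eta:=\int_{\R^d}v_1^2\,\eta(|v|)\dd v .
\]
Its low eigenpairs, on which spectral clustering and related methods are built, approximate those of
\[
\Delta_\rho f:=-\frac1\rho\operatorname{div}(\rho^2\nabla f).
\]
Garc\'ia Trillos, Li and Venkatraman \cite{GLV} identified $n^{-2/(d+4)}$ as the minimax rate for estimating these eigenpairs in $H^1$, and proved that $\La$ nearly attains it. Their analysis of $\La$, like its later simplification by Divol \cite{Divol}, controls the sample on every length scale between $\e$ and $1$. This prompts a question:
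\begin{center}
\emph{Can the rate be derived by working at a single length scale?}
\end{center}
We show that it can. Specifically, we:
\begin{enumerate}
\item Deduce the lower bound from the weak form of the eigenvalue equation and a two-point testing inequality.
\item Deduce the upper bound from an estimate of the effect of one sample point on the consistency error $\La f-\Delta_\rho f$.
\end{enumerate}

\subsection{Setup}

\begin{definition}[Manifold class]
$\MM$ is a nonempty family of smooth, closed, connected $d$-dimensional submanifolds of $\R^D$ of volume one. Reach and injectivity radius are uniformly bounded below. The absolute sectional curvature, and the $C^2$ norm of the metric in normal coordinates on balls of a fixed radius, are uniformly bounded above.
\end{definition}

The class of \cite[Definition 1.1]{GLV} is such a family for every $\alpha\in[0,1]$.

Let $0=\la_1<\la_2\le\cdots$ be the eigenvalues of $\Delta_\rho$, and let $f_1,f_2,\dots$ be eigenfunctions, orthonormal in $L^2(\rho)$. Fix $l\ge2$. Write $E_l$ for the unit sphere of the eigenspace of $\la_l$, and $\gamma_l:=\min\{|\la_k-\la_l|:\la_k\ne\la_l\}$.

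\begin{definition}[Density classes]\label{d.density}
Given positive constants $\rho_{\min},\rho_{\max},c_1,c_2,\gamma$, let $\cP_\M$ consist of the $C^2$ probability densities on $\M$ with
\[
\rho_{\min}\le\rho\le\rho_{\max},\qquad |\nabla\rho|\le c_1,\qquad |\nabla^2\rho|\le c_2,
\]
and let $\cP_{\M,l}$ consist of those that also satisfy $\gamma_l\ge\gamma$.
\end{definition}

The minimax risk, over estimators with values in $\R\times C(\R^D)$, is
\[
\Risk:=\inf_{\hat\la,\hat f}\ \sup_{\M\in\MM,\,\rho\in\cP_{\M,l}}\E\Bigl[|\hat\la-\la_l|+\min_{f\in E_l}\|\hat f-f\|_{H^1(\M)}\Bigr].
\]

\subsection{Main Results}

The class $\cP_{\M,l}$ may be empty, so any lower bound needs a non-degeneracy condition. In \cite{GLV} it is implicit: $\la_l$ is simple by convention, and the test densities are taken to satisfy the gap condition. We state it explicitly.

\begin{assumption}\label{a.nondeg}
For some $\M\in\MM$ there is $\rho_0\in\cP_{\M,l}$ for which $\la_l$ is simple and the inequalities of Definition \ref{d.density} are strict.
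\end{assumption}

\begin{theorem}\label{t.lower}
Under Assumption \ref{a.nondeg} there is $c>0$, depending only on $l$ and the families $\MM$ and $\cP_{\M,l}$, such that
\begin{equation}\label{e.lower}
\Risk\ge c\,\la_l(\mathbb T^d)\,n^{-\frac2{d+4}}\qquad\text{for all }n\ge1,
\end{equation}
where $\la_l(\mathbb T^d)$ refers to the uniform density on the unit flat torus. Moreover,
\begin{equation}\label{e.liminf}
\liminf_{n\to\infty}n^{\frac2{d+4}}\,\Risk\ge c_*\sqrt{\la_l(\rho_0)},
\end{equation}
where $c_*>0$ depends only on $d$, $\rho_{\min}$, $\rho_{\max}$ and $c_2-\|\nabla^2\rho_0\|_\infty$.
\end{theorem}

\begin{remark}\label{r.gap}
Inequality \eqref{e.lower} is \cite[Theorem 1.4]{GLV}. Suppose that $\rho_{\min}<1<\rho_{\max}$, since otherwise no non-uniform density is admissible. Let $\gamma_l^*$ be the supremum of $\gamma_l$ over all $\M\in\MM$ and $\rho\in\cP_\M$ with $\la_l$ simple. Then $\gamma_l^*>0$, and Assumption \ref{a.nondeg} holds for every $\gamma<\gamma_l^*$; see Appendix \ref{app.simple}. For $\gamma>\gamma_l^*$ no model obeys the simplicity convention of \cite{GLV}. We claim no lower bound for $\gamma\ge\gamma_l^*$.
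\end{remark}

The upper bounds require neither Assumption \ref{a.nondeg} nor simplicity. We impose the following on the profile throughout.

\begin{assumption}
The function $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz and non-increasing, with $\eta(\frac12)>0=\eta(1)$ and $\int_{\R^d}\eta(|v|)\dd v=1$.
\end{assumption}

For functions on $\X_n$, put
\[
\langle g,g'\rangle_n:=\frac1n\sum_i g(x_i)g'(x_i),\qquad
\langle g,g'\rangle_{1,n}:=\langle g+\La g,g'\rangle_n,
\]
with norms $\|\cdot\|_n$ and $\|\cdot\|_{1,n}$. The second is the discrete $H^1$ norm. Let $(\la_{n,l},\phi_{n,l})$ be the $l$-th eigenpair of $\La$, with $\|\phi_{n,l}\|_n=1$, and let
\[
\Err_l:=|\la_{n,l}-\la_l|+\gamma_l\min_{f\in E_l}\|\phi_{n,l}-f\|_{1,n}.
\]

\begin{theorem}\label{t.upper}
There are $C,c>0$, depending only on $l$, $\eta$ and the bounds defining $\MM$ and $\cP_\M$, such that for all $\M\in\MM$, $\rho\in\cP_\M$, $n\ge l$, $\e\in(0,1]$ and $t\in(0,c]$,
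\begin{equation}\label{e.tail}
\P\bigl[\Err_l>C(\e^2+t)\bigr]\le C\exp(-n\e^dt^2)+C\e^{-d}\exp(-cn\e^d).
\end{equation}
If $n\e^{d+4}\ge1$, then also
\begin{equation}\label{e.mean}
\E[\Err_l]\le C\e^2 .
\end{equation}
\end{theorem}

To pass from $\X_n$ to $\M$, let $\mu_n$ be the empirical measure, set $r:=\e/2$, and define
\[
\psi(s):=\int_s^\infty\eta(a)\,a\dd a,\qquad k(x,y):=r^{-d}\psi\Bigl(\frac{|x-y|}r\Bigr),\qquad \theta_\nu(x):=\int k(x,y)\dd\nu(y),
\]
\[
\Lambda g(x):=\frac{1}{\max\{\theta_{\mu_n}(x),\e\}}\int k(x,y)g(y)\dd\mu_n(y),\qquad x\in\R^D .
\]
This is the extension used in \cite{GLV}, except for the maximum. The maximum prevents division by zero, and with high probability it has no effect on $\M$.

\begin{theorem}\label{t.ext}
Theorem \ref{t.upper} remains true if $\gamma_l\min_{f\in E_l}\|\Lambda\phi_{n,l}-f\|_{H^1(\M)}$ is added to $\Err_l$. In particular, the choice $\e=n^{-1/(d+4)}$ gives
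\[
\Risk\le C\max\{1,\gamma^{-1}\}\,n^{-\frac2{d+4}}\qquad\text{for all }n\ge l .
\]
\end{theorem}

\begin{remark}
Theorems \ref{t.upper} and \ref{t.ext} imply \cite[Theorems 1.6 and 1.10]{GLV}. The errors considered there are at most a constant times ours, because $\la_l$ is bounded below. Taking $t=c\e^2$ and changing constants gives
\[
\P[\Err_l>C\e^2]\le C\e^{-d}\exp(-cn\e^{d+4}),
\]
whereas \cite{GLV} has the threshold $C\e^2\log(1/\e)$ and the prefactor $Cn\e^{-d}$. For $\e\sim(\log n/n)^{1/(d+4)}$, the right side of \eqref{e.mean} is of smaller order than the bound $n^{-2/(d+4)}\log n/\log\log n$ stated there.
\end{remark}

\begin{remark}[Dependence on $l$]
The constants in \eqref{e.lower} and \eqref{e.tail} depend on $l$, while the notation of \cite{GLV} suggests constants that do not. The dependence is unavoidable: Appendix \ref{app.l} shows that Theorems 1.4 and 1.6 of \cite{GLV} are false if read uniformly in $l$. Uniform constants do hold once $n$ is large in terms of $l$. For the lower bound this is \eqref{e.liminf}, which covers the bound $cn^{-2/(d+4)}$ reached in the proof in \cite{GLV}. The upper bounds of \cite{GLV} follow with constants free of $l$ when $n^{-1/d}\le\e\le\e_0(l)$: take $t=\e^2$ and absorb our constants into the spare factors.
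\end{remark}

\subsection{Key Ideas in the Proofs}

For the lower bound, we add small bumps with unknown signs to $\rho_0$. We insert the perturbed eigenfunction into the \emph{unperturbed} equation and test against a function supported on one bump. To leading order, the result is a known multiple of the sign of that bump. Each sign can therefore be read off from a local linear functional of the eigenfunction.

For the upper bound, we follow \cite{GLV} in measuring $h=\La f-\Delta_\rho f$ in the norm dual to $\|\cdot\|_{1,n}$. The difficulty is that this norm is itself random. Let $S$ be the population version of $\Lambda$, and split a test function as
\[
g=(g-S\Lambda g)+S\Lambda g .
\]
The first part has size $\e\|g\|_{1,n}$, so pointwise consistency suffices for it. On the second part, $h$ acts through $u\mapsto\langle h,Su\rangle_n$, a random vector in the \emph{fixed} Hilbert space $H^{-1}(\M)$. One sample point changes this vector by about $n^{-1}\e^{-d/2}$. The $n$ contributions add in squares, which gives fluctuations of size $(n\e^d)^{-1/2}$.

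\subsection{Literature Review}

\textbf{Minimax Lower Bounds.} The proof in \cite{GLV} applies Fano's method on the torus. It uses a packing of the hypercube, subregions on which a differential inequality has a definite sign, and quantitative perturbation theory for eigenfunctions. Chen and Li \cite{CL} extend this scheme to general manifolds and higher smoothness. A reference density with slack, bumps aligned with $\nabla f_l$ and the factor $\sqrt{\la_l}$ all appear in their work. Chaubet and Divol \cite{CD} find the rates for eigenvalues, and for eigenspaces in $L^q$, on a known manifold. We use Assouad's averaging argument (see \cite{Tsy}), and Lemma \ref{l.sign} takes the place of the separation estimates of \cite{GLV,CL}.

\medskip\noindent
\textbf{Graph Laplacians.} A broad survey is given in \cite{GLV}. The works closest to ours are these.
\begin{itemize}
\item Burago, Ivanov and Kurylev \cite{BIK}, and Garc\'ia Trillos, Gerlach, Hein and Slep\v cev \cite{GGHS}, compare discrete and continuum energies. The kernel $\psi$ and the use of the geodesic flow come from these papers.
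\item Calder and Garc\'ia Trillos \cite{CGT} derive spectral rates from pointwise consistency.
\item The dual norm and the second-order bound on the weak bias are due to \cite{GLV}. There the dual norm is estimated by a multiscale Poincar\'e inequality, with a separate treatment of the boundary layer of each cube. A priori spectral bounds and a transport map are taken from \cite{GGHS,CGT}.
\item Divol \cite{Divol} had already obtained fluctuations of size $(n\e^d)^{-1/2}$ without logarithms. He works on far more general spaces and tracks the dependence on the eigenvalue. He simplifies \cite{GLV} by replacing cubes with spline systems, but the multiscale inequality remains the core of his proof, and the bias is quoted from \cite{GLV}.
\end{itemize}
Two further ideas are borrowed. Splitting a test function into a smooth part and a small remainder is standard for finite elements \cite{Cle}. Bounding fluctuations by the influence of single variables is the Efron--Stein principle \cite{BLM}, used in stochastic homogenization by Gloria and Otto \cite{GO}, among others. Our contribution to the upper bound is the observation that these two ideas make the multiscale analysis unnecessary.

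\subsection{Outline}

Section \ref{s.lower} proves Theorem \ref{t.lower}, and Section \ref{s.upper} proves Theorems \ref{t.upper} and \ref{t.ext}. Appendix \ref{app.geo} lists the standard facts (A1)--(A5) that we use, and Appendix \ref{app.conc} contains two concentration inequalities. Appendix \ref{app.hyp} justifies the remarks above and is not needed for the theorems.

\textbf{Additional Notation.} We write $\mu:=\rho\dd x$, $B(x,s)$ for geodesic balls, and $\|u\|_{H^1}^2:=\int(u^2+|\nabla u|^2)\dd x$. The dual of $H^1(\M)$ is $H^{-1}$. For a random element $X$ of a normed space, $[X]_p:=(\E\|X\|^p)^{1/p}$. Constants $C,c$ may change from line to line.

\section{Lower Bounds}\label{s.lower}

\subsection{Preliminaries}

Let $\rho,\rho'$ be positive densities, $T$ a real statistic of $n$ samples, and $a,a'\in\R$. Then
\begin{equation}\label{e.two}
\E_\rho|T-a|+\E_{\rho'}|T-a'|\ge\frac{|a-a'|}2\exp\Bigl(-n\int\frac{(\rho-\rho')^2}{\rho'}\dd x\Bigr).
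\end{equation}
Indeed, the left side is at least $|a-a'|\int\min\{\rho^{\otimes n},\rho'^{\otimes n}\}$. This integral is at least $\frac12e^{-n\mathrm{KL}(\rho\|\rho')}$, and $\mathrm{KL}\le\chi^2$; see \cite[Lemmas 2.6 and 2.7]{Tsy}.

\subsection{Proof of Theorem \ref{t.lower}}

Fix $\M$ and $\rho_0$ as in Assumption \ref{a.nondeg}, let $(\la,f)$ be the $l$-th eigenpair, and set $\delta:=n^{-1/(d+4)}$. In this section $C,c$ have the same dependence as $c_*$. The symbols $O$ and $o$ refer to $\delta\to0$ with $\M,\rho_0,l$ fixed, and are uniform in the indices $j,\tau$ below.

Choose a maximal $2\delta$-separated set $\{z_j\}\subset\M$. The balls $B_j:=B(z_j,\delta)$ are disjoint, and their doubles cover $\M$. With $\beta_j:=\rho_0(z_j)|\nabla f(z_j)|$, it follows that
\begin{equation}\label{e.W}
W^2:=\delta^d\sum_j\beta_j^2\ge c\int\rho_0^2|\nabla f|^2\dd x-o(1)=c\la-o(1).
\end{equation}
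On $B_j$ use normal coordinates $v$ in which $\nabla f(z_j)=|\nabla f(z_j)|e_1$, and write $\dd x=J(v)\dd v$. Fix a smooth $\zeta$, compactly supported in the open unit ball of $\R^d$, with $\int(\partial_1\zeta)^2=\frac12$. For signs $\tau_j=\pm1$ define
\[
\zeta_j:=\delta\,\zeta(v/\delta),\qquad a_j:=\frac{(\partial_1\zeta)(v/\delta)}{J(v)},\qquad
\rho_\tau:=\rho_0+\kappa\delta^2\sum_j\tau_ja_j,
\]
where $\kappa:=(c_2-\|\nabla^2\rho_0\|_\infty)/(2\|\nabla^3\zeta\|_\infty)$. Let $(\la_\tau,f_\tau)$ be the $l$-th eigenpair for $\rho_\tau$.

\begin{lemma}\label{l.family}
For small $\delta$, we have $\rho_\tau\in\cP_{\M,l}$, the eigenvalue $\la_\tau=\la+O(\delta^2)$ is simple, and $\|f_\tau-f\|_{C^1}=o(1)$ for a suitable sign of $f_\tau$.
\end{lemma}

\begin{proof}
The function $\rho_\tau-\rho_0$ has integral zero, size $O(\delta^2)$, gradient $O(\delta)$, and Hessian at most $\kappa\|\nabla^3\zeta\|_\infty+o(1)$. Hence $\rho_\tau\in\cP_\M$. All Rayleigh quotients, and therefore all eigenvalues, change by a factor $1+O(\delta^2)$. This preserves simplicity and the strict gap condition. By (A5) the $f_\tau$ are precompact in $C^1$. Every limit point as $\delta\to0$ is a normalized weak solution of $\Delta_{\rho_0}u=\la u$, and so equals $\pm f$.
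\end{proof}

Define the linear functionals
\[
T_j(u):=\int\bigl(\rho_0^2\nabla u\cdot\nabla\zeta_j-\la\rho_0u\zeta_j\bigr)\dd x .
\]
For small $\delta$ we have $|T_j(u)|\le C\delta^{d/2}\|u\|_{H^1(B_j)}$. By Cauchy--Schwarz,
\begin{equation}\label{e.T}
\sum_j\beta_j|T_j(u)|\le CW\|u\|_{H^1}.
\end{equation}

\begin{lemma}\label{l.sign}
$T_j(f_\tau)=-\kappa\delta^{d+2}\bigl(\tau_j\beta_j+o(1)\bigr)$.
\end{lemma}

\begin{proof}
Subtracting the equation for $f_\tau$, tested against $\zeta_j$, gives
\[
T_j(f_\tau)=-\int(\rho_\tau^2-\rho_0^2)\nabla f_\tau\cdot\nabla\zeta_j\dd x+\int(\la_\tau\rho_\tau-\la\rho_0)f_\tau\zeta_j\dd x .
\]
By Lemma \ref{l.family}, the second integral is $O(\delta^{d+3})$, and on $B_j$,
\[
\rho_\tau^2-\rho_0^2=2\kappa\delta^2\bigl(\tau_j\rho_0(z_j)a_j+o(1)\bigr),\qquad
\nabla f_\tau\cdot\nabla\zeta_j=|\nabla f(z_j)|\,(\partial_1\zeta)(v/\delta)+o(1).
\]
The claim follows because $\int a_j\,(\partial_1\zeta)(v/\delta)\dd x=\delta^d/2$.
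\end{proof}

\begin{proof}[Proof of Theorem \ref{t.lower}]
All norms here are $H^1$ norms. Let $\hat f$ be an estimator with finite risk. The loss ignores the sign of $\hat f$, so we may arrange that $\|\hat f-f\|\le\|\hat f+f\|$. Then $\|\hat f+f\|\ge\|f\|\ge2\|f_\tau-f\|$ for small $\delta$, whence
\[
\|\hat f-f_\tau\|\le\tfrac32\|\hat f+f\|\le3\|\hat f+f_\tau\|.
\]
The loss under $\rho_\tau$ is therefore at least $\frac13\|\hat f-f_\tau\|$.

If $\tau$ and $\tau'$ differ only at $j$, then $n\int(\rho_\tau-\rho_{\tau'})^2/\rho_{\tau'}\le Cn\delta^{d+4}=C$. By \eqref{e.two} and Lemma \ref{l.sign},
\[
\E_\tau|T_j(\hat f-f_\tau)|+\E_{\tau'}|T_j(\hat f-f_{\tau'})|\ge c\delta^{d+2}(\beta_j-o(1)).
\]
Average over $\tau$, multiply by $\beta_j$, sum over $j$, and use \eqref{e.T}:
\[
CW\max_\tau\E_\tau\|\hat f-f_\tau\|\ge c\delta^2(W^2-o(1)).
\]
With \eqref{e.W}, this proves \eqref{e.liminf}. An estimator may discard data, so $\Risk$ is non-increasing in $n$. Hence $\inf_nn^{2/(d+4)}\Risk>0$, which is \eqref{e.lower}.
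\end{proof}

\section{An Upper Bound Through Graph Laplacians}\label{s.upper}

Fix $\M\in\MM$ and $\rho\in\cP_\M$. All constants, including those in $O(\cdot)$, are now uniform over these classes. Put $\omega(x,y):=\sigma_\eta^{-1}\e^{-d-2}\eta(|x-y|/\e)$. For $\nu\in\{\mu,\mu_n\}$ define
\begin{align*}
L_\nu f(x)&:=2\int\omega(x,y)(f(x)-f(y))\dd\nu(y),\\
D_\nu(f,g)&:=\int g\,L_\nu f\dd\nu=\iint\omega(x,y)(f(x)-f(y))(g(x)-g(y))\dd\nu(x)\dd\nu(y).
\end{align*}
Thus $\La=L_{\mu_n}$.

\subsection{A Priori Bounds}

The operator norm of $\La$ is at most $C\e^{-d-2}$, and $\gamma_l\le\la_l\le C$. Also $k+\e|\nabla_xk|\le C\e^{-d}$, and the denominator in $\Lambda$ is at least $\e$. So for every sample,
\begin{equation}\label{e.crude}
\Err_l+\|\Lambda\phi_{n,l}\|_{H^1}\le C\e^{-2d-3}.
\end{equation}
This proves both upper bounds when $\e$ exceeds a constant. From now on $\e$ is small.

Let $\Omega$ be the event that
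\[
c\e^d\le\mu_n(B(x,\e/8))\le\mu_n(B(x,\e))\le C\e^d\qquad\text{for all }x\in\M .
\]
Chernoff's bound, applied to the balls of radii $\e/16$ and $2\e$ around the $O(\e^{-d})$ points of an $\e/16$-net, gives
\begin{equation}\label{e.Omega}
\P[\Omega^c]\le C\e^{-d}\exp(-cn\e^d).
\end{equation}

Below, $t\in(0,1]$ is any number such that $p:=n\e^dt^2\ge2$. Bernstein's inequality \eqref{e.bern} shows that
\begin{equation}\label{e.local}
\Bigl[\int q\dd(\mu_n-\mu)\Bigr]_p\le Ct\qquad\text{whenever }|q|\le C\e^{-d}\mathbf 1_{B(x,2\e)} .
\end{equation}
This also holds if $x=x_i$ and $q$ depends on $x_i$. To see it, condition on $x_i$ and note that the $i$-th summand is $O(1/(n\e^d))=O(t)$.

\subsection{Functional Inequalities at the Scale of the Graph}

Define the deterministic operator $Su:=\theta_\mu^{-1}\int k(\cdot,y)u(y)\dd\mu(y)$.

\begin{lemma}\label{l.smooth}
For every $u\in H^1(\M)$,
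\begin{equation}\label{e.S}
\|Su\|_{H^1}+\e^{d/2}\|Su\|_{C^1}\le C\|u\|_{H^1}.
\end{equation}
On $\Omega$, for every such $u$ and every $g:\X_n\to\R$,
\begin{equation}\label{e.Lambda}
\|Su\|_n\le C\|u\|_{L^2},\qquad \|\Lambda g\|_{H^1}\le C\|g\|_{1,n},\qquad \|g-S\Lambda g\|_n\le C\e\|g\|_{1,n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_r(x,y):=r^{-d}\eta(|x-y|/r)$, which vanishes unless $y\in B(x,\e)$. Since $\psi\le\eta$ and $|\psi'|\le\eta$, both $k$ and $r|\nabla_xk|$ are at most $\eta_r$. Let $(A,\nu)$ be either $(S,\mu)$ or, on $\Omega$, $(\Lambda,\mu_n)$. As $\psi(\frac14)>0$, we have $c\le\theta_\nu\le\int\eta_r(\cdot,y)\dd\nu(y)\le C$ and $|\nabla\theta_\nu|\le C/\e$. In particular $\theta_\nu>\e$, so $Au-a=\theta_\nu^{-1}\int k(\cdot,y)(u(y)-a)\dd\nu(y)$ for every $a\in\R$. By Cauchy--Schwarz,
\begin{equation}\label{e.star}
|Au(x)-a|^2+\e^2|\nabla Au(x)|^2\le C\int\eta_r(x,y)|u(y)-a|^2\dd\nu(y).
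\end{equation}
Each claim comes from a choice of $a$.

Taking $a=0$ and integrating gives $\|Su\|_n\le C\|u\|_{L^2}$ and $\|\Lambda g\|_{L^2}\le C\|g\|_n$. Taking $a=0$, and then $a$ equal to the mean of $u$ on $B(x,\e)$, gives by (A2)
\[
|Su(x)|^2+|\nabla Su(x)|^2\le C\e^{-d}\|u\|^2_{H^1(B(x,\e))},
\]
which implies \eqref{e.S}.

One of $|x-y|$ and $|x-z|$ is at least $|y-z|/2$, and $\eta$ is non-increasing. Hence $\int\eta_r(x,y)\eta_r(x,z)\dd x\le C\e^2\omega(y,z)$. Apply \eqref{e.star} to $\Lambda g$ with $a=g(z)$, and integrate against $\eta_r(x,z)\dd x\dd\mu_n(z)$:
\[
\iint\eta_r(x,z)|\Lambda g(x)-g(z)|^2\dd x\dd\mu_n(z)+c\e^2\|\nabla\Lambda g\|_{L^2}^2\le C\e^2D_{\mu_n}(g,g).
\]
This bounds $\nabla\Lambda g$. Finally, \eqref{e.star} for $S(\Lambda g)$ at the point $z$, with $a=g(z)$, shows that the double integral is at least $c\|S\Lambda g-g\|_n^2$.
\end{proof}

\subsection{Bias and Concentration of the Difference of Laplacians}

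In this subsection $f$ is a fixed function with $\|f\|_{C^2}+\|f\|_{H^3}\le1$. By approximation, we may take $f$ smooth in the proofs.

For $v\in T_x\M$ with $|v|\le2$, put
\[
\xi(s):=\exp_x(sv),\quad F:=f\circ\xi,\quad R:=\rho\circ\xi,\quad m(x,v):=1+\int_{-1}^1|\nabla^3f|(\xi(s\e))\dd s .
\]
Integrals in $v$ run over $|v|\le2$. Jensen's inequality and (A3) give $\iint m^2\dd v\dd x\le C$. For $0\le s\le\e$, Taylor's formula gives
\begin{equation}\label{e.taylor}
\begin{split}
(F(s)-F(0))R(s)={}&s\rho\,\nabla f\cdot v+s^2\Bigl(\frac\rho2\nabla^2f(v,v)+(\nabla f\cdot v)(\nabla\rho\cdot v)\Bigr)\\
&+O\bigl(\e^2\min\{1,\e m\}\bigr),
\end{split}
\end{equation}
with coefficients evaluated at $x$.

\begin{lemma}[Bias]\label{l.bias}
The function $b:=L_\mu f-\Delta_\rho f$ satisfies
\[
\|b\|_\infty\le C,\qquad\|b\|_{L^2}\le C\e,\qquad\Bigl|\int bu\dd\mu\Bigr|\le C\e^2\|\nabla u\|_{L^2}\quad\text{for }u\in C^1(\M).
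\]
\end{lemma}

\begin{proof}
By (A1) and the Lipschitz bound on $\eta$, the substitution $y=\xi(\e)$ turns $\sigma_\eta\e^2\omega(x,y)\dd y$ into $(\eta(|v|)+O(\e^2))\dd v$. Insert \eqref{e.taylor} into $L_\mu f$. Against $\eta(|v|)$, the linear term integrates to zero, and the quadratic term contributes $-\rho\Delta f-2\nabla\rho\cdot\nabla f=\Delta_\rho f$. Thus $|b|\le C\int\min\{1,\e m\}\dd v$, which gives the first two bounds.

For the third, make the same substitution in $D_\mu(f,u)$ and write
\[
u(\xi(\e))-u(x)=\e\int_0^1\nabla u(\xi(a\e))\cdot\dot\xi(a\e)\dd a .
\]
For each $a$, take $(\xi(a\e),\dot\xi(a\e))$ as the new variable $(x,v)$. By (A3),
\[
D_\mu(f,u)=\frac1{\sigma_\eta}\int_0^1\!\!\iint\bigl(\eta(|v|)+O(\e^2)\bigr)(\nabla u(x)\cdot v)\,Q_a\dd v\dd x\dd a,
\]
where
\begin{align*}
Q_a&:=\frac{F((1-a)\e)-F(-a\e)}\e\,R(-a\e)\,R((1-a)\e)\\
&\phantom{:}=\rho^2\nabla f\cdot v+\e(1-2a)\bigl(\tfrac12F''R^2+F'RR'\bigr)(0)+O(\e^2m).
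\end{align*}
The term of order $\e$ integrates to zero in $a$. So $D_\mu(f,u)=\int\rho^2\nabla f\cdot\nabla u\dd x+O(\e^2\|\nabla u\|_{L^2})$, and the last integral equals $\int u\,\Delta_\rho f\dd\mu$.
\end{proof}

The next proposition is the main step. Write $\|h\|_{-1,n}:=\sup\{\langle h,g\rangle_n:\|g\|_{1,n}\le1\}$.

\begin{proposition}\label{p.main}
The function $h:=\La f-\Delta_\rho f$ satisfies $\bigl[\mathbf 1_\Omega\|h\|_{-1,n}\bigr]_p\le C(\e^2+t)$.
\end{proposition}

\begin{proof}
Define a random element $Y$ of $H^{-1}$ by
\begin{equation}\label{e.Y}
Y(u):=\langle h,Su\rangle_n=D_{\mu_n}(f,Su)-\langle\Delta_\rho f,Su\rangle_n .
\end{equation}
Since $\langle h,g\rangle_n=\langle h,g-S\Lambda g\rangle_n+Y(\Lambda g)$, the bounds \eqref{e.Lambda} give
\[
\|h\|_{-1,n}\le C\e\|h\|_n+C\|Y\|_{H^{-1}}\qquad\text{on }\Omega .
\]
We estimate the right side without restricting to $\Omega$.

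\smallskip\noindent\textbf{Step 1: The term $\e\|h\|_n$.} Write $h=(L_{\mu_n}-L_\mu)f+b$. By \eqref{e.local}, $[\e(L_{\mu_n}-L_\mu)f(x_i)]_p\le Ct$ for each $i$. By Minkowski's inequality, the same bound holds for $\e\|(L_{\mu_n}-L_\mu)f\|_n$. The variables $b(x_i)^2$ are bounded, and their first two moments are $O(\e^2)$. As $p/n\le t^2$, \eqref{e.bern} gives $[\|b\|_n^2]_p\le C(\e+t)^2$. Hence $[\e\|h\|_n]_p\le C(\e^2+t)$.

\smallskip\noindent\textbf{Step 2: The mean of $Y$.} The diagonal terms of $D_{\mu_n}$ vanish, so
\[
\E Y(u)=\int\Bigl(b-\frac1nL_\mu f\Bigr)Su\dd\mu .
\]
Lemma \ref{l.bias} and \eqref{e.S} give $\|\E Y\|_{H^{-1}}\le C(\e^2+1/n)\le C(\e^2+t)$.

\smallskip\noindent\textbf{Step 3: The fluctuation of $Y$.} Obtain $Y_i$ by deleting from the sums in \eqref{e.Y} all terms that involve $x_i$. Across an edge of the graph, $f$ changes by at most $2\e$ and $Su$ by at most $2\e\|Su\|_{C^1}$. These two factors cancel the $\e^{-2}$ in $\omega$, so
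\[
|(Y-Y_i)(u)|\le\frac Cn\bigl(1+\e^{-d}\mu_n(B(x_i,2\e))\bigr)\|Su\|_{C^1}.
\]
By \eqref{e.S} and \eqref{e.local}, $[Y-Y_i]_p\le Cn^{-1}\e^{-d/2}$. Lemma \ref{l.mart} now gives
\[
[Y-\E Y]_p\le C\sqrt{pn}\;n^{-1}\e^{-d/2}=Ct.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t.upper}}\label{ss.final}

\textbf{Step 1: Reduction to finitely many modes.} Work on $\Omega$, and let $w$ be $\langle\cdot,\cdot\rangle_n$-orthogonal to $f_1,\dots,f_N$. Put $u:=\Lambda w$, and let $u_N$ be its $L^2(\mu)$-projection onto the span of $f_1,\dots,f_N$. Then $\|u-u_N\|_{L^2}\le C\la_{N+1}^{-1/2}\|u\|_{H^1}$. By (A5), $|Su_N-u_N|\le\e\|\nabla u_N\|_\infty\le C_N\e\|u\|_{L^2}$. Hence, by \eqref{e.Lambda},
\begin{align*}
\|w\|_n\le\|w-u_N\|_n&\le\|w-Su\|_n+\|S(u-u_N)\|_n+\|Su_N-u_N\|_n\\
&\le\bigl(C\la_{N+1}^{-1/2}+C_N\e\bigr)\|w\|_{1,n},
\end{align*}
with $C$ independent of $N$. By (A4) we can fix $N\ge l$, uniformly over the classes, so that for small $\e$ every such $w$ satisfies
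\begin{equation}\label{e.high}
\|w\|_{1,n}^2\ge2(\la_l+2)\|w\|_n^2 .
\end{equation}
Define
\[
Z:=\sum_{k\le N}\mathbf 1_\Omega\|\La f_k-\la_kf_k\|_{-1,n}+\sum_{j,k\le N}\bigl|\langle f_j,f_k\rangle_n-\mathbf 1_{j=k}\bigr| .
\]
Proposition \ref{p.main}, (A5) and \eqref{e.bern} give
\begin{equation}\label{e.Z}
[Z]_p\le C(\e^2+t).
\end{equation}
Steps 2 and 3 take place on $\Omega\cap\{Z\le c_0\}$, for a small constant $c_0$.

\smallskip\noindent\textbf{Step 2: Eigenvalues.} For $k\le N$ and every $g$,
\begin{equation}\label{e.quasi}
\langle f_k,g\rangle_{1,n}=(1+\la_k)\langle f_k,g\rangle_n+O(Z)\|g\|_{1,n}.
\end{equation}
In particular $\|f_k\|_{1,n}\le C$. The functions $f_1,\dots,f_N$ are linearly independent on $\X_n$, so each $g$ can be written uniquely as $\sum_{k\le N}a_kf_k+w$, with $w$ as in Step 1. By \eqref{e.quasi},
\[
\|g\|_n^2=(1+O(Z))\bigl(|a|^2+\|w\|_n^2\bigr),\qquad
\|g\|_{1,n}^2=(1+O(Z))\Bigl(\sum_k(1+\la_k)a_k^2+\|w\|_{1,n}^2\Bigr).
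\]
Without the factors $1+O(Z)$, this pair of forms is block diagonal. Its eigenvalues are $1+\la_1,\dots,1+\la_N$ and, by \eqref{e.high}, numbers larger than $1+\la_l$. The min--max principle gives $1+\la_{n,l}=(1+O(Z))(1+\la_l)$. So $|\la_{n,l}-\la_l|\le CZ\le1$.

\smallskip\noindent\textbf{Step 3: Eigenvectors.} Decompose $\phi:=\phi_{n,l}=\sum a_kf_k+w$, so that $|a|=1+O(Z)$. By \eqref{e.quasi} and \eqref{e.high},
\[
\|w\|_{1,n}^2-CZ\|w\|_{1,n}\le\langle\phi,w\rangle_{1,n}=(1+\la_{n,l})\|w\|_n^2\le\tfrac12\|w\|_{1,n}^2 .
\]
Thus $\|w\|_{1,n}\le CZ$. Next, \eqref{e.quasi} with $g=\phi$ reads $(\la_{n,l}-\la_k)\langle f_k,\phi\rangle_n=O(Z)$, and $\langle f_k,\phi\rangle_n=a_k+O(Z)$. With Step 2, this gives $|\la_l-\la_k||a_k|\le CZ$. Since $\gamma_l\le C$, the vector $a$ lies within $CZ/\gamma_l$ of a unit vector $a^*$ supported on $\{k\le N:\la_k=\la_l\}$. Then $f^*:=\sum a_k^*f_k$ belongs to $E_l$, and
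\begin{equation}\label{e.det}
\Err_l\le|\la_{n,l}-\la_l|+\gamma_l\|\phi-f^*\|_{1,n}\le CZ .
\end{equation}

\smallskip\noindent\textbf{Step 4: Conclusion.} Markov's inequality and \eqref{e.Z} give
\[
\P[Z>C(\e^2+t)]\le\exp(2-n\e^dt^2),
\]
which is trivially true also when $n\e^dt^2<2$. For $\e,t\le c$ the threshold is below $c_0$, so \eqref{e.tail} follows from \eqref{e.det} and \eqref{e.Omega}.

Suppose now that $n\e^d\ge\e^{-4}$. Then \eqref{e.Z} with $p=2$ gives $\E Z\le C\e^2$. Outside $\Omega\cap\{Z\le c_0\}$ use \eqref{e.crude}, and bound the probability by \eqref{e.Omega} and the last display with $t=c$. This yields
\[
\E[\Err_l]\le C\e^2+C\e^{-3d-3}\exp(-c\e^{-4})\le C\e^2 ,
\]
which is \eqref{e.mean}. \qed

\subsection{Extension Results}

\begin{lemma}\label{l.ext}
If $\|f\|_{C^2}+\|f\|_{H^3}\le1$, then $\bigl[\mathbf 1_\Omega\|\Lambda f-f\|_{H^1}\bigr]_p\le C(\e^2+t)$.
\end{lemma}

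\begin{proof}
Again we may take $f$ smooth. Put $G_\nu(x):=\int k(x,y)(f(y)-f(x))\dd\nu(y)$. We have $\nabla_xk=r^{-2}\eta_r(x,y)P_x(y-x)$, where $P_x$ is the orthogonal projection onto $T_x\M$. So by (A1), under $y=\xi(r)$,
\[
k\dd y=\bigl(\psi(|v|)+O(\e^2)\bigr)\dd v,\qquad r\nabla_xk\dd y=\bigl(\eta(|v|)v+O(\e^2)\bigr)\dd v .
\]
Integration by parts gives $\int\psi(|v|)\dd v=\sigma_\eta$. Using \eqref{e.taylor} and discarding odd integrands, we find
\[
\theta_\mu=\sigma_\eta\rho+O(\e^2),\qquad\nabla\theta_\mu=O(1),\qquad G_\mu=O(\e^2),
\]
\[
\nabla G_\mu+\theta_\mu\nabla f=\int\nabla_xk\,(f(y)-f(x))\dd\mu(y)=\sigma_\eta\rho\nabla f+O\Bigl(\e^2\!\int m\dd v\Bigr).
\]
Hence $\|\nabla G_\mu\|_{L^2}\le C\e^2$.

On $\Omega$ we have $\Lambda f-f=G_{\mu_n}/\theta_{\mu_n}$, with $\theta_{\mu_n}\ge c$ and $|\nabla\theta_{\mu_n}|\le C/\e$. Writing $\nu:=\mu_n-\mu$, we get pointwise
\begin{align*}
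|\Lambda f-f|+|\nabla(\Lambda f-f)|&\le C|\nabla G_{\mu_n}|+C(\e^2+|G_\nu|)(1+|\nabla\theta_{\mu_n}|)\\
&\le C\bigl(\e^2+|\nabla G_\mu|\bigr)+C\bigl(|\nabla G_\nu|+\e^{-1}|G_\nu|+\e|\nabla\theta_\nu|\bigr).
\end{align*}
By \eqref{e.local}, each of the last three terms has $[\,\cdot\,]_p\le Ct$ at every $x$. Minkowski's inequality gives the same bound for their $L^2(\M)$ norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.ext}]
In Section \ref{ss.final}, add $\sum_{k\le N}\mathbf 1_\Omega\|\Lambda f_k-f_k\|_{H^1}$ to $Z$. By Lemma \ref{l.ext}, \eqref{e.Z} still holds. On $\Omega\cap\{Z\le c_0\}$, \eqref{e.Lambda} and \eqref{e.det} give
\[
\gamma_l\|\Lambda\phi-f^*\|_{H^1}\le C\gamma_l\|\phi-f^*\|_{1,n}+\gamma_l\|\Lambda f^*-f^*\|_{H^1}\le CZ .
\]
Step 4 applies unchanged. The pair $(\la_{n,l},\Lambda\phi_{n,l})$ is computed without knowledge of $\M$ or $\rho$, and $\Lambda\phi_{n,l}\in C(\R^D)$. The bound on $\Risk$ follows.
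\end{proof}

\appendix

\section{Background on Riemannian Geometry and Elliptic Operators}\label{app.geo}

The following classical facts hold with constants $r_0,c,C,C_k$ that are uniform over $\M\in\MM$ and $\rho\in\cP_\M$.
\begin{itemize}
\item[(A1)] If $x,y\in\M$ and $|x-y|\le r_0$, then $y=\exp_xv$ with $|v|\le2|x-y|$. For $|v|\le2r_0$ and $y=\exp_xv$, the Jacobian of $\exp_x$ at $v$ is $1+O(|v|^2)$, and
\[
|y-x|=|v|+O(|v|^3),\qquad P_x(y-x)=v+O(|v|^3).
\]
See \cite{BIK} and \cite[Proposition 2]{GGHS}. The last formula holds because a geodesic has bounded acceleration normal to $\M$, and tangent spaces turn at a bounded rate.
\item[(A2)] A ball $B$ of radius $s\le r_0$ has volume between $cs^d$ and $Cs^d$. Moreover $\int_B|u-u_B|^2\le Cs^2\int_B|\nabla u|^2$, where $u_B$ is the mean of $u$ on $B$. Both follow from the Euclidean case in normal coordinates.
\item[(A3)] The geodesic flow on $T\M$ preserves $|v|$ and the measure $\dd v\dd x$ (Liouville's theorem, \cite[Chapter 3]{doC}).
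\item[(A4)] $ck^{2/d}\le\la_k\le Ck^{2/d}$ for all $k\ge2$. See \cite{Cheng,LY} for $\rho\equiv1$. The general case follows by comparing Rayleigh quotients.
\item[(A5)] $\|f_k\|_{C^2}+\|f_k\|_{H^3}\le C_k$. In normal coordinates the equation has divergence form with coefficients bounded in $C^2$, so the interior estimates \cite[Theorems 8.10, 8.17 and Corollary 6.3]{GT} apply.
\end{itemize}

\section{Remarks on the Hypotheses}\label{app.hyp}

\subsection{Simple Eigenvalues}\label{app.simple}

We first show that on any $\M$ there are densities arbitrarily $C^2$-close to $1$ with $\la_l$ simple, so that $\gamma_l^*>0$. This is a genericity statement in the spirit of \cite{Uhl}.

In an open $C^2$-neighborhood of $1$, choose a density $\rho$ that minimizes the multiplicity of $\la_l$. Under a small perturbation the set $\{k:\la_k=\la_l\}$ can only shrink, so by minimality it is unchanged. Thus $\la_l$ does not split along $\rho+sa$, for any smooth $a$ of mean zero. By first-order perturbation theory \cite[Chapter VII]{Kato}, its derivative at $s=0$ equals
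\[
\int a\,q_f\dd x,\qquad q_f:=2\rho|\nabla f|^2-\la_lf^2,
\]
for every $f\in E_l$. Since also $\int\rho\,q_f\dd x=\la_l$, the function $q_f$ does not depend on $f\in E_l$. At a maximum point $x$ of $f^2$ we have $q_f(x)<0$. If $\la_l$ were multiple, some $g\in E_l$ would vanish at $x$, and then $q_g(x)\ge0$. Hence $\la_l$ is simple.

If now $\gamma<\gamma_l^*$, take a model with $\la_l$ simple and $\gamma_l>\gamma$. Then $\rho_0=(1-s)\rho+s$ satisfies Assumption \ref{a.nondeg} for small $s>0$. This proves the claims in Remark \ref{r.gap}.

\subsection{The Constants Must Depend on the Eigenmode}\label{app.l}

\textbf{The lower bound.} Let $I:=\int\rho^{-d/2}\dd x$. Weyl's law states that $\la_l/\la_l(\mathbb T^d)\to I^{-2/d}$ as $l\to\infty$. The convergence is uniform over our classes. Indeed, $\MM$ is precompact in the Lipschitz distance \cite{Pet}, the densities are equi-Lipschitz, and changing metric and density by factors $1+O(\kappa)$ changes every eigenvalue by such a factor.

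Choose $\Phi:\R\to[c,C]$ with two bounded derivatives and $\Phi(a)=a^{-1-d/2}$ on $[\rho_{\min},\rho_{\max}]$. Then $I=\E\Phi(\rho(x_1))$. With $s:=n^{-1/(d+2)}$, put
\[
\hat\rho(x):=\frac1{ns^d}\sum_j\eta\Bigl(\frac{|x-x_j|}s\Bigr),\qquad\hat I:=\frac1n\sum_i\Phi(\hat\rho(x_i)).
\]
Given $x_i$, the error $\hat\rho(x_i)-\rho(x_i)$ has mean and variance $O(s^2+1/(ns^d))=O(s^2)$, by (A1). Taylor's formula gives $|\E\hat I-I|\le Cs^2$. Deleting the terms that involve $x_j$ changes $\hat I$ by at most $C(1+\hat\rho(x_j))/n$, so $[\hat I-\E\hat I]_2\le Cn^{-1/2}$ by Lemma \ref{l.mart}.

Now use the estimator $\hat\la=\la_l(\mathbb T^d)\hat I^{-2/d}$, $\hat f=0$. Its eigenfunction loss is $O(\sqrt{\la_l})=o(\la_l)$. Therefore
\[
\limsup_{l\to\infty}\frac{\Risk}{\la_l(\mathbb T^d)}\le C\bigl(n^{-\frac2{d+2}}+n^{-\frac12}\bigr)=o\bigl(n^{-\frac2{d+4}}\bigr).
\]
So no single $c$ makes \eqref{e.lower} true for all $n$ and $l$.

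\medskip\noindent
\textbf{The upper bound.} Take the round circle of length one with $\rho\equiv1$. Let $l=2j+1$ and $\e=1/(2\sqrt{\la_l})$, which \cite[Theorem 1.6]{GLV} permits for large $j$. Apply the min--max principle to the trigonometric polynomials of degree at most $j$. By the law of large numbers, almost surely,
\[
\limsup_{n\to\infty}\frac{\la_{n,l}}{\la_l}\le\frac8{\sigma_\eta}\int_\R\eta(|v|)\Bigl(1-\cos\frac v2\Bigr)\dd v+O(\e^2).
\]
The first term on the right is less than $1$ and does not depend on $l$. So the relative error stays bounded below as $l\to\infty$, while $\e^2\log(1/\e)\to0$. By Appendix \ref{app.simple}, the same happens for nearby densities with $\la_l$ simple.

\section{Concentration Inequalities}\label{app.conc}

Let $X_1,\dots,X_n$ be i.i.d.\ real variables with $|X_i|\le M$ and $\E X_i^2\le\sigma^2$. The moment form of Bernstein's inequality \cite[Chapter 2]{BLM} states that, for $p\ge2$ and an absolute constant $C$,
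\begin{equation}\label{e.bern}
\Bigl[\frac1n\sum_i(X_i-\E X_i)\Bigr]_p\le C\Bigl(\sigma\sqrt{\frac pn}+\frac{Mp}n\Bigr).
\end{equation}
For real martingale differences $d_i$ and $p\ge2$, Rio's inequality \cite[Theorem 2.1]{Rio} states that $[\sum_id_i]_p^2\le(p-1)\sum_i[d_i]_p^2$. It has the following standard consequence.

\begin{lemma}\label{l.mart}
Let $Y,Y_1,\dots,Y_n$ be bounded measurable functions of independent variables $x_1,\dots,x_n$, with values in a separable Hilbert space. Let $p\ge2$. Suppose that for every $i$, $Y_i$ does not depend on $x_i$ and $[Y-Y_i]_p\le a$. Then $[Y-\E Y]_p\le4a\sqrt{pn}$.
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given $x_1,\dots,x_i$. The martingale differences of $Y$ are $d_i=(\E_i-\E_{i-1})(Y-Y_i)$, so $[d_i]_p\le2a$. They are orthogonal, so $U:=\|Y-\E Y\|$ satisfies $\E U\le2a\sqrt n$. The real variable $U$ obeys the same hypothesis as $Y$, with $U_i:=\|Y_i-\E Y\|$. Rio's inequality therefore gives $[U-\E U]_p\le2a\sqrt{pn}$. Add the two bounds.
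\end{proof}

\end{document}
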